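# When the Signs of Causal Coefficients Guarantee Dependence

Claude

*Autonomous unpublished manuscript*

The correctness proof for the PC algorithm assumes that causal influences never cancel, and the algorithm was first tested on a linear model whose coefficients were all positive. We ask when positivity makes the assumption unnecessary. For linear acyclic models with uncorrelated errors, we give a complete graphical rule for the signs a partial correlation can take when only the signs of the coefficients are known. A randomized algorithm applies the rule in polynomial time. With positive coefficients it also decides whether the partial correlation can vanish; with mixed signs that problem is NP-hard. Given exact correlations, PC finds the correct undirected graph for all positive coefficients and error variances, and all orders of testing, if and only if every cycle has at least three colliders. We obtain the corresponding conditions for two orientation rules and for the SGS algorithm. *Keywords*: DAGs, Faithfulness, Partial Correlation.

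An investigator often knows whether an influence is positive or negative without knowing its size. Such knowledge bears on causal discovery, because procedures that read a vanishing partial correlation as a missing edge are misled when influences cancel. Spirtes and Glymour (1991) excluded cancellation by assumption, now called faithfulness, and proved that their PC algorithm then agrees with the exhaustive SGS algorithm. In their simulation every coefficient lay between 0.5 and 1.0. Positive coefficients cannot cancel in an ordinary correlation, but conditioning on a common effect introduces negative associations. On which graphs, then, would such an experiment succeed in the limit whatever positive values were chosen? And which individual dependencies are guaranteed by signs alone?

## The Difficulty of the Sign Problem

Let $G$ be a directed acyclic graph with $n$ vertices, each edge marked positive or negative. A *model* on $G$ is a system

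$$X_v=\sum_{p\to v}\beta_{pv}X_p+e_v$$

whose coefficients are nonzero and have the marked signs, and whose errors are uncorrelated with variances $\omega_v>0$. The model is *positive* if all its coefficients are. For distinct vertices $a,b$ outside a set $S$, write $\sigma_{ab\cdot S}$ for their partial covariance given $S$. It has the same sign as the partial correlation.[1]

Paths have distinct vertices and may run against the arrows unless called directed. An interior vertex is a *collider* if both its edges on the path point into it. A *trek* is a path without colliders. A path *d-connects* its ends given $S$ if its noncolliders are outside $S$ and each collider is in $S$ or has a descendant there. If no path d-connects $a$ and $b$, then $\sigma_{ab\cdot S}=0$ in every model (Spirtes, Glymour, & Scheines, 1993).

An obvious guess is that one should multiply the edge signs along each d-connecting path, reverse the sign at each collider, and see whether the paths agree. This fails in both directions, even for positive models.

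First take the graph with edges

$$a\to b,\quad w\to b,\quad w\to s,\quad z\to s,\quad z\to t,\quad b\to t,$$

and let $S=\{s,t\}$. The only path between $a$ and $b$ is a positive edge. Yet if all variances $\omega_v$ and all coefficients other than $\beta_{wb}$ and $\beta_{bt}$ equal 1, then $\sigma_{ab\cdot S}$ has the sign of $5-\beta_{wb}\beta_{bt}$.

Next take $b\to c\to a\to s$ together with $u\to c$ and $u\to a$, and let $S=\{s\}$. The paths $b\to c\to a$ and $b\to c\leftarrow u\to a$ both d-connect, and they have opposite signs. Yet $\sigma_{ab\cdot S}$ is always positive. Both examples can be checked from the lemma below.

## Qualitative Inference from Causal Graphs

Wright's (1934) rule settles the problem when $S$ is empty: for standardized variables, a correlation is the sum over treks of the products of their coefficients. Peña (2023) factors partial covariances when the graph is singly connected. For models with monotone influences, Wellman (1990), Druzdzel and Henrion (1993), and VanderWeele and Robins (2010) give sufficient conditions for an association to have a definite sign. Lodhia, Hütter, Uhler, and Zwiernik (2023) study linear models with nonnegative coefficients and the variable orderings they admit.

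The closest results for arbitrary graphs are expansions. Jones and West (2005) expand a covariance over paths in the graph of the inverse covariance matrix, but the signs of that matrix need not be fixed by the signs of the causal coefficients. Draisma, Sullivant, and Talaska (2013) expand minors of the covariance matrix into monomials whose coefficients are powers of two, up to sign. Monomials of both signs can occur there even when the minor never changes sign.

We know of no earlier necessary and sufficient rule, or polynomial algorithm, for the sign of a partial correlation in an arbitrary signed acyclic graph. Our methods draw on the study of sign-solvable linear systems (Klee, Ladner, & Manber, 1984; Shader, 1995) and on the algorithm of Björklund, Husfeldt, and Kaski (2022) for even cycles.

### Determining the Possible Signs

The remedy for the examples is to distinguish a variable from its equation. Write $[f]$ for the equation of vertex $f$, and say that it *contains* $f$ and the parents of $f$. Conditioning on $S$ removes the variables in $S$ but leaves all $n$ equations.

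A *route* from $a$ to $b$ is a sequence

$$a=v_0,\ [f_1],\ v_1,\ \ldots,\ [f_k],\ v_k=b$$

of distinct variables outside $S$ and distinct equations, in which $[f_i]$ contains $v_{i-1}$ and $v_i$. There are two kinds of step:

1. If $f_i$ is $v_{i-1}$ or $v_i$, the step follows an edge and has the sign of that edge.
2. Otherwise $v_{i-1}\to f_i\leftarrow v_i$, and the sign of the step is minus the product of the two edge signs.

The sign of a route is the product of the signs of its steps. A route is *open* if the variables outside $S$ and off the route can be assigned distinct equations off the route, each equation containing the variable assigned to it.

A path whose noncolliders are outside $S$ yields a route. Its variables are the ends and noncolliders of the path, and its equations are those of the vertices into which the path has an arrow. If all the colliders are in $S$, this route is open, since every remaining variable can be assigned its own equation.

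In the first example, $a,[b],w,[s],z,[t],b$ is an open negative route that comes from no path. In the second, the route of the negative path is not open, because it uses both equations containing $c$.

*Proposition 1: Some model has $\sigma_{ab\cdot S}>0$ if and only if there is a positive open route from $a$ to $b$. Some model has $\sigma_{ab\cdot S}<0$ if and only if there is a negative open route. If there are both, some model has $\sigma_{ab\cdot S}=0$.*

Proof: Let $M$ have a row for each equation and a column for each variable, with

$$M_{ff}=\omega_f^{-1/2},\qquad M_{fp}=-\beta_{pf}\,\omega_f^{-1/2}\quad\text{for }p\to f,$$

and zeros elsewhere. The inverse covariance matrix is $M^TM$. As the model varies, $M$ runs through all real matrices with this pattern of signs.

Let $L$ consist of the columns of $M$ outside $S$. The matrix of partial covariances given $S$ is $(L^TL)^{-1}$. For a route $P$, let $L_P$ be $L$ with the equations and variables of $P$ deleted, and put

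$$w(P)=\prod_{i=1}^k\bigl(-L_{f_iv_{i-1}}L_{f_iv_i}\bigr).$$

This weight has the sign of $P$. We use the following expansion, in which an empty determinant is 1.

Lemma:

$$\det(L^TL)\,\sigma_{ab\cdot S}=\sum_{P\text{ open}}w(P)\,\det(L_P^TL_P).\tag{1}$$

To prove it, form the square matrix

$$Q=\begin{pmatrix}I&L\\-L^T&0\end{pmatrix},$$

indexed by the equations and then by the variables outside $S$. By the Schur complement formulas, $\det Q=\det(L^TL)$ and the lower right block of $Q^{-1}$ is $(L^TL)^{-1}$. Let $Q'$ be $Q$ with row $b$ replaced by a row having 1 in column $a$ and zeros elsewhere. By the cofactor formula for an inverse, $\det Q'$ is the left side of (1).

Expand $\det Q'$ over permutations. A contributing permutation sends $b$ to $a$, so its cycle through $a$ is a route $P$ followed by the return from $b$ to $a$. That cycle has odd length and contributes $w(P)$. Summing over the rest of the permutation gives the principal minor of $Q$ off the route, which is $\det(L_P^TL_P)$. By the Cauchy–Binet formula, this is the sum of the squares of the maximal minors of $L_P$. A nonzero term in such a minor is an assignment of the kind that makes $P$ open, so only open routes contribute. This proves the lemma.

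In (1), $\det(L^TL)>0$ and $\det(L_P^TL_P)\ge0$. Hence a nonzero partial covariance requires an open route of the same sign.

Conversely, let $P$ be open and fix an assignment for it. Let $L^0$ have entries $\pm1$, with the prescribed signs, in the positions used by the route or the assignment, and zeros elsewhere. The right side of (1) is a polynomial in the entries of $L$. At $L^0$, the only route of nonzero weight is $P$, and its determinant factor is 1. So the polynomial has the sign of $P$ at $L^0$. It keeps that sign when the other prescribed entries are given sufficiently small values of the correct signs, and the resulting matrix comes from a model.

Finally, the set of models is connected and $\sigma_{ab\cdot S}$ is continuous on it. If it takes both signs, it takes the value zero. ∎

If all open routes agree in sign, the terms of (1) cannot cancel. They might still all vanish together at special parameter values. Positivity excludes this.

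*Proposition 2: Suppose all edges are positive, there is an open route from $a$ to $b$, and all open routes have the same sign. Then $\sigma_{ab\cdot S}$ is nonzero, with that sign, in every model.*

Proof: By (1), it suffices to find a route $P$ such that $L_P$ has full column rank in every model. By Proposition 1, $\sigma_{ab\cdot S}$ is not identically zero, so there is a d-connecting path. Following Geiger and Pearl (1990), choose such a path $\pi$ with the fewest colliders. Let $P$ be its route.

Call a collider of $\pi$ *free* if it is outside $S$. A *tail* is a directed path of positive length that starts at a free collider and has no vertex in $S$ except possibly its last. Every free collider has a tail ending in $S$.

First, no tail returns to $\pi$. Suppose a tail from $c$ first returns at $u$. By symmetry, assume $u$ lies on the side of $c$ toward $b$. Replace the part of $\pi$ between $c$ and $u$ by this part of the tail. Then $c$ and the new vertices are noncolliders outside $S$. The vertex $u$ is an end or keeps its status, unless it changes from a noncollider to a collider. In that case $\pi$ leaves $u$ toward $c$ by an outgoing edge, and continues as a directed path to a collider $c'$. Acyclicity gives $c'\ne c$. Thus $u$ has a descendant in $S$, and the new path gains the collider $u$ while losing both $c$ and $c'$. In every case the new path d-connects with fewer colliders, a contradiction.

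Second, tails from different free colliders $c,c'$ cannot end at the same member of $S$. Otherwise, let $z$ be the first vertex of one tail that lies on the other. Replacing the part of $\pi$ between $c$ and $c'$ by $c\to\cdots\to z\leftarrow\cdots\leftarrow c'$ again gives a d-connecting path with fewer colliders.

Now suppose $L_Px=0$, and extend $x$ by zero to $S$ and to the variables of $P$. On $\pi$, the vector $x$ can be nonzero only at free colliders. For every vertex $f$ off $\pi$, the equation $[f]$ is a row of $L_P$, so $x_f=\sum_p\beta_{pf}x_p$. Substituting repeatedly, we obtain for each $s\in S$ off $\pi$

$$0=\sum_{c\text{ free}}t_{cs}\,x_c,$$

where $t_{cs}$ is the sum, over tails from $c$ to $s$, of the products of their coefficients.

Given $c$, choose $s\in S$ at the end of one of its tails. By the first observation, $s$ is off $\pi$. By the second, $t_{c's}=0$ for $c'\ne c$. By positivity, $t_{cs}>0$. Hence $x_c=0$. So $x$ vanishes on $\pi$, and the equations off $\pi$, taken in causal order, give $x=0$. ∎

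Thus, over the positive models on a graph, a partial correlation is always zero, is always positive, is always negative, or takes both signs and the value zero. The open routes determine which.[2]

### Sign Algorithm

There may be exponentially many routes, and whether a route is open depends on the whole of it. The following procedure avoids listing them. Recall that the permanent, $\operatorname{per}$, is defined like the determinant but without the signs of the permutations.

A. Let $d$ be least with $2^d\ge4n$. Find, by exhaustive search, a monic polynomial $g$ of degree $d$ that is irreducible modulo 2. Let $R=(\mathbb Z/4\mathbb Z)[x]/(g)$, so that $\mathbb F=R/2R$ is the field with $2^d$ elements.

B. For each nonzero position $(f,v)$ of $L$, choose independently and uniformly a polynomial $z_{fv}$ of degree less than $d$ with coefficients 0 or 1. Form $Q'$ as in the lemma, with $L_{fv}=\pm z_{fv}$ according to the prescribed sign. Form $Q^+$ in the same way with every minus sign dropped.

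C. Compute $\det Q'$ and $\operatorname{per}Q^+$ in $R$. Report "can be positive" if $\operatorname{per}Q^++\det Q'\ne0$. Report "can be negative" if $\operatorname{per}Q^+-\det Q'\ne0$.

*Proposition 3: For every signed acyclic graph and every $S$, the algorithm runs in time polynomial in $n$. Its reports about $\sigma_{ab\cdot S}$ are always true, and each nonzero sign that can occur is reported with probability at least $1/2$.*

Proof: The Appendix shows that step C takes polynomial time. For correctness, first regard the $z_{fv}$ as indeterminates over the integers. Each contributing permutation gives $\det Q'$ a monomial with coefficient $+1$ or $-1$. Let $N^+$ and $N^-$ be the sums of the monomials of these two kinds, with their signs removed. Then

$$\operatorname{per}Q^+\pm\det Q'=2N^\pm .$$

Apart from its cycle through $a$, a contributing permutation consists of fixed equations, transpositions of a variable with an equation, and longer cycles that alternate between variables and equations. Reversing a longer cycle changes neither the parity of the permutation nor its product of entries. Indeed, an equation $[f]$ between $v$ and $v'$ contributes $-L_{fv}L_{fv'}$ in either direction.

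Among the longer cycles of a permutation, reverse the one containing the least index. This pairs each permutation that has such a cycle with a different one giving the same signed monomial. These pairs disappear from $N^+$ and $N^-$ modulo 2.

Each remaining permutation is an open route $P$ together with an assignment. A transposition contributes $+z_{fv}^2$, so the term has the sign of $P$. Different choices give different monomials: the indeterminates of exponent one identify the route, and those of exponent two identify the assignment. Hence $N^+$ is nonzero modulo 2 exactly when there is a positive open route, and likewise for $N^-$ and negative routes.

In $R$, we have $2y=0$ exactly when the image of $y$ in $\mathbb F$ is zero. Step C therefore tests whether $N^+$ and $N^-$ vanish at a uniformly random point over $\mathbb F$. Their degrees are less than $2n$. A nonzero polynomial of degree $D$ vanishes at such a point with probability at most $D/|\mathbb F|$ (Schwartz, 1980), which here is at most $1/2$. Proposition 1 completes the proof. ∎

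After $r$ repetitions, a possible sign is missed with probability at most $2^{-r}$. For positive models, Proposition 2 shows that the algorithm also decides whether $\sigma_{ab\cdot S}$ can vanish. It cannot vanish precisely when exactly one of the two signs is possible. With mixed signs the situation is different.

*Proposition 4: Given a signed acyclic graph and $a,b,S$, it is NP-hard to decide whether some model has $\sigma_{ab\cdot S}=0$.*

Proof: The reduction is in the spirit of Klee et al. (1984). Take a Boolean formula in conjunctive normal form, with no clause containing complementary literals. Begin with positive edges $a\to c\leftarrow b$. For each Boolean variable $i$, add positive edges $c\to y_i$ and $c\to u_i$, and a negative edge $u_i\to y_i$. For each clause $j$, add a positive edge $c\to s_j$. Add a negative edge $y_i\to s_j$ if the clause contains $i$, and a positive one if it contains the negation of $i$.

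Let $S$ consist of the $s_j$, let $\Sigma_{SS}$ be their covariance matrix, and let $t_v$ be the total effect of $c$ on $v$. Then

$$\sigma_{ab\cdot S}=-\beta_{ac}\beta_{bc}\,\omega_a\omega_b\;t_S^T\,\Sigma_{SS}^{-1}\,t_S .$$

This vanishes exactly when, for every $j$,

$$t_{s_j}=\beta_{cs_j}+\sum_i\beta_{y_is_j}t_{y_i}=0.$$

If these equations hold, each sum has a negative term. Declaring $i$ true exactly when $t_{y_i}>0$ then satisfies every clause. Conversely, given a satisfying assignment, choose coefficients making $t_{y_i}=1$ for true variables and $t_{y_i}=-1$ for false ones. Each equation then has terms of both signs, and the magnitudes of the edges into $s_j$ can be chosen to balance it. ∎

### An Application to the PC Algorithm

We recall the procedures of Spirtes and Glymour (1991). PC starts with the complete undirected graph $C$. The *candidates* for a pair $a,b$ are the other vertices that are adjacent to $a$ or $b$ and lie on a path between them in the current $C$. At levels $k=0,1,\ldots$, PC deletes $a$-$b$ if $\sigma_{ab\cdot S}=0$ for some set $S$ of $k$ candidates. It stops when no adjacent pair has enough candidates.

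PC then considers each triple $a$-$b$-$c$ with $a,c$ nonadjacent. The *original rule* orients it as $a\to b\leftarrow c$ if $\sigma_{ac\cdot S}\ne0$ for every set $S$ of candidates containing $b$. The *recorded-set rule*, which their appendix credits to Pearl and Verma, does so if $b$ is absent from the set that deleted $a$-$c$. SGS uses the original rule, but treats all other vertices as candidates throughout.

Call a procedure *safe* for $G$ if, given exact covariances, it is correct for every positive model on $G$ and every order of tests within each level. Correctness means finding the undirected graph of $G$ and, if an orientation rule is used, exactly those colliders $a\to b\leftarrow c$ with $a,c$ nonadjacent.

By a *cycle* we mean a cycle of the undirected graph of $G$. Its colliders divide it into arcs. An arc is *short* if it has two edges, so that it joins two colliders through a common parent.

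Table 1

| Procedure | Safe for $G$ if and only if |
|---|---|
| (i) PC, undirected graph only | every cycle has at least three colliders |
| (ii) PC, original rule | (i) holds, and no cycle with exactly three colliders has two or more short arcs |
| (iii) PC, recorded-set rule | (i) holds, and no cycle with exactly three colliders has a short arc |
| (iv) SGS | there is no cycle |

*Proposition 5: The conditions in Table 1 are necessary and sufficient. They remain sufficient for nonzero coefficients of any signs.*

Proof: We begin with necessity. Take two vertices on a cycle, and let $S$ consist of the colliders of the cycle other than these two. Both ways around the cycle yield open routes. If $|S|$ is odd, their signs are opposite. By Proposition 1, the partial covariance of the two vertices given $S$ then vanishes in some positive model on the whole of $G$. We apply this four times.

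(i) If a cycle has one collider $c$, choose an edge $a\to b$ of the cycle not containing $c$. If it has two colliders $b,c$, choose an edge $a\to b$ of the cycle. In either case some positive model has $\sigma_{ab\cdot c}=0$. After level 0, the graph $C$ joins exactly the pairs connected by a trek. A trek joins $c$ to $b$, and $c$ lies on the cycle, so $c$ is a candidate for $a,b$. If this test comes first at level 1, a true edge is deleted.

(ii) Suppose a cycle with three colliders contains $x\leftarrow a\to b\leftarrow c\to y$, with colliders $x,b,y$. Some positive model has $\sigma_{ac\cdot\{x,b,y\}}=0$. We may assume (i), so that $a,c$ are nonadjacent. Even if the undirected graph is found correctly, $x,b,y$ are all candidates, and the collider at $b$ is missed.

(iii) Suppose a cycle has exactly the colliders $a,c,z$, and has the short arc $a\leftarrow b\to c$. Again assume (i). Some positive model has $\sigma_{ac\cdot z}=0$, and $z$ is a candidate after level 0. If this test comes first, the recorded set omits $b$. Even if the undirected graph is found correctly, $b$ is wrongly made a collider.

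(iv) If a cycle has an even number of colliders, take the ends of one of its edges into a collider. In some positive model SGS deletes that edge. If the number is odd, take $a\to b\leftarrow c$ on the cycle. In some positive model $\sigma_{ac\cdot S}=0$ with $b\in S$. Then SGS loses the edge $a$-$c$ if there is one, and misses the collider otherwise.

We turn to sufficiency, starting with (iv). If $G$ is a forest, negating suitable variables makes all coefficients positive. The graph joining each equation to the variables it contains is also a forest, so two variables are joined by at most one route. If they are d-connected, the proof of Proposition 2 shows that this route contributes a nonzero term to (1). So in a forest, a partial covariance vanishes exactly when there is no d-connecting path. It follows that SGS is correct.

Now suppose every cycle has at least three colliders. Two colliders are never consecutive, so every cycle has at least six edges. Also, two vertices are joined by at most one trek, since two distinct treks would contain a cycle with at most two colliders. Standardize the variables. By Wright's rule, the correlation $\rho_{uv}$ is the product of the coefficients on the trek between $u$ and $v$, and is zero if there is none. Level 0 therefore deletes exactly the pairs without a trek.

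For an edge $a\to b$ and any third vertex $z$, we claim

$$\rho_{ab}\ne\rho_{az}\rho_{zb}.\tag{2}$$

This is clear if $\rho_{az}=0$. Otherwise consider the trek from $z$ to $a$. If it contains $b$, it ends with the edge $b\leftarrow a$, by uniqueness, and $\rho_{az}=\rho_{ab}\rho_{zb}$. If not, it extends along $a\to b$, and $\rho_{zb}=\rho_{az}\rho_{ab}$. Either identity gives (2), because $\rho_{ab}\ne0$ and no correlation between distinct variables is $\pm1$.

So level 1 deletes no true edge. It deletes every remaining false edge $a$-$b$, since the neighbor $z$ of $a$ on their trek is a candidate and $\rho_{ab}=\rho_{az}\rho_{zb}$. The graph is now correct, and we must show that later levels do not damage it.

Call a subtree $T$ of $G$ *closed* if it contains every trek of $G$ between two of its vertices. The correlations on a closed tree are those of a linear model on $T$ with the same standardized coefficients. The error variances of that model are positive, since they are the residual variances of each vertex on its mutually uncorrelated parents in $T$. Our result for forests therefore applies within $T$.

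If $T$ is not closed, some trek with no edge in $T$ meets $T$ only at its two ends. Together with the path in $T$ between those ends, it forms a cycle whose colliders all lie on that path, ends included. Three nonconsecutive colliders require the path to have at least four edges. If it has exactly four, the cycle has exactly three colliders and at least two short arcs.

For a true edge $a$-$b$, the edges incident with $a$ or $b$ form a tree whose paths have at most three edges. This tree is closed and contains every candidate. Hence no later level deletes $a$-$b$, which proves (i).

For (ii), consider a triple $a$-$b$-$c$. If $b$ is a noncollider, then $\sigma_{ac\cdot b}=0$ and the rule correctly leaves the triple alone. If $b$ is a collider, the edges incident with $a$ or $c$ form a tree whose paths have at most four edges. Under condition (ii) this tree is closed. Within it, $a$ and $c$ are d-connected given every set containing $b$, so the rule finds the collider.

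For (iii), a collider triple $a\to b\leftarrow c$ is itself a closed tree. Thus $\rho_{ac}=0$, the empty set is recorded, and the collider is found. For a noncollider triple, the recorded set is some $\{z\}$ with

$$\rho_{ab}\rho_{bc}=\rho_{az}\rho_{zc}\ne0.$$

Suppose $z\ne b$. If the trek from $z$ to $a$ contained $b$, then $\rho_{az}=\rho_{ab}\rho_{bz}$, giving $\rho_{bc}=\rho_{bz}\rho_{zc}$, contrary to (2). Likewise the trek from $z$ to $c$ avoids $b$. These two treks contain a path from $a$ to $c$ with at most one collider. With $a$-$b$-$c$ it forms a cycle with at most three colliders, hence exactly three, including $a$ and $c$. Then $a\leftarrow b\to c$ is a short arc, contrary to (iii). So $z=b$, and the rule is correct. ∎

Although PC and SGS agree under faithfulness, PC is thus safe on a strictly larger class of graphs. Take, for example, any bipartite graph with no cycle shorter than eight, and direct all edges from one side to the other. Both versions of PC recover it for all nonzero coefficients, while a single cycle makes SGS unsafe. The tests PC omits to save time are tests on which it could be misled. Table 1 also shows that the recorded-set rule is safe on strictly fewer graphs than the rule it was meant to improve.

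The ALARM network used in the original simulation contains triangles, so positivity alone does not guarantee its recovery.[3] For such graphs the Sign Algorithm identifies which dependencies are guaranteed and which can cancel. We have not determined whether this can be done in polynomial time without randomization.

## Appendix

Valiant (1979) showed how to compute permanents modulo a fixed power of two, and Björklund et al. (2022) adapted the method to rings such as $R$. We include a simple version of their procedure.

Every element of $R$ with nonzero image in $\mathbb F$ is invertible, since $(1+2y)^2=1$. Also, twice a permanent depends only on its image in $\mathbb F$, where it equals the determinant. Twice a permanent can therefore be computed by Gaussian elimination over $\mathbb F$.

If a matrix has two rows equal to $r$, expansion along them gives its permanent as

$$\sum_{k<l}2\,r_kr_l\operatorname{per}H_{kl},$$

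where $H_{kl}$ omits those rows and columns $k,l$. This can be computed in polynomial time. Subtracting a multiple of one row from another changes a permanent by a multiple of such a quantity, so the effect of a row operation can be computed and recorded.

Now examine the first column of the given matrix. If all its entries lie in $2R$, factor out 2 and finish over $\mathbb F$. Otherwise use an invertible entry to clear the rest of the column, record the corrections, and continue with the single remaining minor. There are at most quadratically many row operations. The determinant is found by the same elimination, with the usual cofactor signs and no corrections.

## Notes

1. Unmeasured variables need no separate treatment in Propositions 1–4. They are vertices of $G$ outside $S\cup\{a,b\}$. Proposition 5 assumes that every vertex is measured.

2. The rule also determines the possible directions of confounding bias. Suppose $S$ contains no descendant of $a$, and let $\tau$ be the total effect of $a$ on $b$. Deleting the edges out of $a$ leaves $X_a$ and $X_S$ unchanged and replaces $X_b$ by $X_b-\tau X_a$. So the coefficient of $X_a$ in the regression of $X_b$ on $X_a$ and $X_S$, minus $\tau$, has the sign of $\sigma_{ab\cdot S}$ in the reduced graph. Propositions 1–3 apply to that graph.

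3. Our necessity arguments allow arbitrary positive coefficients and error variances. We make no corresponding claim for coefficients confined to $[0.5,1]$, and no claim about finite samples.
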